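# Exact Recovery of Temporally Correlated Sources by Noiseless Sparse Bayesian Learning with Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noiseless multiple measurement vector problem with $N$ sensors, $M$ dictionary columns, $K$ sources and $L\le K$ snapshots. Zhang and Rao observed that sparse Bayesian learning keeps the benefit of several snapshots under extreme temporal correlation once it learns a temporal covariance matrix. We prove a guarantee of this kind for their T-MSBL iteration, run with its fixed-point (maximum likelihood) covariance rule and started from equal hyperparameters. Let the dictionary be Gaussian with $N\ge CK(1+L^{-1}\ln(M/N))$. With high probability, the iteration converges to the true sources simultaneously for all $K$-row-sparse matrices whose nonzero rows are in general position and for which $M\ge CN\ln^3(N\chi)$. Here $\chi$ is a condition number of the column space of the source matrix, so it is unchanged by any invertible mixing of the snapshots. After $O((M/N)\ln^2M)$ iterations the error bound decreases by a fixed factor per iteration. Under these conditions, about $\ln(M/N)$ snapshots allow recovery from $O(K)$ sensors, however strong the common temporal correlation is.

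## I. Introduction

The multiple measurement vector (MMV) model [2] is, in its noiseless form,
$$Y=\Phi X, \tag{1}$$
where $\Phi\in\mathbb R^{N\times M}$ is a known dictionary with $N\ll M$. The $L$ columns of $Y$ are the snapshots. The unknown matrix $X\in\mathbb R^{M\times L}$ has $K$ nonzero rows, called sources. In applications such as neuroimaging, $L$ is small and successive snapshots are strongly correlated, so $X$ can be very close to a matrix of rank one.

Zhang and Rao [1] approached this difficulty through sparse Bayesian learning (SBL) [3], [4]. They gave the $j$-th row of $X$ the prior $\mathcal N(0,\gamma_jB)$ and learned the temporal covariance $B$ together with the hyperparameters $\gamma_j$. Their algorithm T-MSBL becomes the earlier MSBL [5] when $B$ is held at the identity. In one experiment they raised the correlation coefficient to $1-10^{-10}$. MSBL lost the advantage of having several snapshots, while T-MSBL was unaffected. They asked for a theory of this behavior.

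The existing analysis of SBL does not supply one. The global minimum of the cost is the sparsest solution for any fixed $B$ [1], so that property cannot explain why learning $B$ helps. Absence of bad local minima is known for special sources, such as orthogonal rows [5] or widely separated amplitudes [6]. Khanna and Murthy [7] give support recovery conditions for the maximizer of the MSBL likelihood with Gaussian sources. Majorization-minimization arguments [8] show that the usual updates decrease the cost. None of these results shows that an iteration with learned $B$ finds the true sources.

More is known about subspace methods. Davies and Eldar [9] showed that mixed-norm minimization gains nothing from the rank of $X$ in the worst case, whereas MUSIC succeeds when the rank equals $K$. For smaller rank, MUSIC can complete a support once $K-L$ of its elements are known [10], [11]. Penalties that are invariant under mixing of the snapshots are studied in [14]. Guarantees that hold for all sources at once, such as [13], use restricted isometry conditions. Those conditions need $N$ of order $K\ln(M/K)$ whatever $L$ is [16].

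The closest result is due to Blanchard and Davies [12]. They showed that rank-aware greedy methods recover one fixed $X$ with rows in general position from $O(K(1+L^{-1}\ln M))$ Gaussian measurements drawn independently of $X$. The scaling $K\ln M/L$ also appears in the information-theoretic limit of Jin and Rao [15] for well-conditioned sources at a fixed signal-to-noise ratio.

In this work we follow the T-MSBL iteration from its standard starting point to its limit. We prove that it recovers $X$ exactly from
$$N\ \ge\ C\,K\Big(1+\frac{\ln(M/N)}{L}\Big) \tag{2}$$
Gaussian measurements. One draw of the dictionary works for all source matrices in general position, subject to a polylogarithmic lower bound on $M/N$ that involves a condition number of the column space of $X$. The algorithm is not told $K$ and has no tuning parameter. Neither the hypotheses nor the number of iterations depend on a temporal correlation shared by the sources. We know of no published guarantee of this type for an SBL iteration, and of no published uniform guarantee at the rate (2) for any polynomial-time method.

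The result concerns noiseless data. It uses the fixed-point rule for $B$ derived in [1, Sec. IV], and does not cover the Frobenius-normalized variant recommended there.

Section II gives the learning rules and Section III states the results. Section IV analyzes the learning procedure. Sections V and VI contain discussions and conclusions. Proofs are in the Appendix.

We use the following notation.

- $\mu=M/N$. The letters $C$ and $c$ denote positive absolute constants.
- $\phi_j$ is the $j$-th column of $\Phi$, $X_{j\cdot}$ is the $j$-th row of $X$, and $S$ is the set of nonzero rows. For an index set $T$, $\Phi_T$ keeps the columns in $T$ and $X_T$ keeps the rows in $T$.
- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Also $x_+=\max(x,0)$.
- A superscript $+$ marks a quantity at the next iteration, and $(t)$ marks iteration $t$.

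## II. The Learning Rules and Their Invariance

Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_M)$ and $\Sigma=\Phi\Gamma\Phi^\top$. With zero noise variance, the cost function of [1] is
$$\mathcal L(\gamma,B)=L\ln\det\Sigma+N\ln\det B+\operatorname{Tr}(B^{-1}Y^\top\Sigma^{-1}Y). \tag{3}$$
One iteration computes, in this order,
$$\widehat X=\Gamma\Phi^\top\Sigma^{-1}Y, \tag{4}$$
$$B=\frac1N\sum_{j=1}^M\frac{\widehat X_{j\cdot}^\top\widehat X_{j\cdot}}{\gamma_j}=\frac1N\,Y^\top\Sigma^{-1}Y, \tag{5}$$
$$\gamma_j^+=\frac1L\,\widehat X_{j\cdot}B^{-1}\widehat X_{j\cdot}^\top+\gamma_j-\gamma_j^2\,\phi_j^\top\Sigma^{-1}\phi_j. \tag{6}$$
Equations (4) and (6) are the T-MSBL rules at zero noise. Equation (5) is the fixed-point rule of [1, Sec. IV], whose scalar denominator equals $N$ in this case. It is also the exact minimizer of (3) over $B$. No pruning is performed.

The iteration has two symmetries. Multiplying $\gamma$ by a positive number multiplies $\gamma^+$ by the same number and leaves $\widehat X$ unchanged. Replacing $X$ by $XG$, with $G$ invertible, replaces $\widehat X$ by $\widehat XG$ and $B$ by $G^\top BG$, and leaves $\gamma^+$ unchanged. So the hyperparameters depend on $X$ only through its column space.

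For the analysis, choose any $L\times L$ matrix $A$ with $AA^\top=(LB)^{-1}$, and set $W=\Sigma^{-1}YA$. Define
$$\alpha_j=\frac1{\gamma_j},\quad s_j=\phi_j^\top\Sigma^{-1}\phi_j,\quad q_j=\|\phi_j^\top W\|^2,\quad \tau_j=\gamma_js_j,\quad \rho_j=\gamma_jq_j. \tag{7}$$
These numbers do not depend on the choice of $A$. We have $0\le\tau_j\le1$ and
$$W^\top\Sigma W=\frac NL I,\qquad \sum_j\tau_j=\sum_j\rho_j=N. \tag{8}$$
Rule (6) becomes
$$\gamma_j^+=g_j\gamma_j,\qquad g_j=1-\tau_j+\rho_j\ \ge\ \rho_j. \tag{9}$$
We also use the minimum-norm property of (4). If $y=\Phi x$ and $\hat x=\Gamma\Phi^\top\Sigma^{-1}y$, then
$$y^\top\Sigma^{-1}y=\sum_j\frac{\hat x_j^2}{\gamma_j}\le\sum_j\frac{x_j^2}{\gamma_j}. \tag{10}$$

## III. Recovery Guarantees

We say that the sources are in *general position* if $|S|\ge L$ and any $L$ nonzero rows of $X$ are linearly independent, as in [10], [12]. For such $X$ define
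$$\chi(X)=\max_{I\subseteq S,\ |I|=L}\ \max_{u\ne0}\ \frac{\|Xu\|}{\|X_Iu\|_\infty}\ \ge 1, \tag{11}$$
and set $\chi(X)=\infty$ otherwise. This is a variant of the condition number for scaled projections [17]. It satisfies $\chi(XG)=\chi(X)$ for every invertible $G$. In particular, $X$ can be arbitrarily close to rank one while $\chi(X)$ stays fixed.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $1\le L\le K$ and $M\ge3N$, and assume (2). Let $\Phi$ have independent $\mathcal N(0,1/N)$ entries. With probability at least $1-Ce^{-cN}$, the following holds for every $X$ that has at most $K$ nonzero rows and satisfies*
$$\frac{\mu}{\ln^3\mu}\ \ge\ C\big(\ln^2M+\ln\chi(X)\big). \tag{12}$$
*Run (4)–(6) on $Y=\Phi X$ from any positive $\gamma^{(0)}$ whose entries are within a factor of two of each other. Then there is $t_*\le C\mu\ln^2M$ such that, for all $t\ge t_*$ and all $u\in\mathbb R^L$,*
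$$\min_{i\in S}\gamma_i^{(t)}>\max_{j\notin S}\gamma_j^{(t)},\qquad \|(\widehat X^{(t)}-X)u\|\le e^{-(t-t_*)/12}\,\|Xu\|. \tag{13}$$

Since (13) holds for every $u$, weak temporal components of $X$ obey the same relative error bound as the dominant one. Condition (12) follows from the simpler condition $M\ge C'N\ln^3(N\chi(X))$ for a suitable absolute constant $C'$. To see this, use $\ln^2M\le2\ln^2N+2\ln^2\mu$ and $\ln^5\mu=O(\mu^{1/3})$.

Theorem 1 does not assume that the sources follow the prior. The next result applies it to Gaussian sources, each of which may have its own covariance.

**Corollary 1.** *Let $K,L,M,N$ and $\Phi$ be as in Theorem 1. Let the $K$ nonzero rows of $X$ be independent zero-mean Gaussian vectors. Assume their covariances all lie between $B_0$ and $\kappa B_0$, for some positive definite $B_0$ and some $\kappa\ge1$. If*
$$\frac{\mu}{\ln^3\mu}\ge C\big(\ln^2M+L\ln K+\ln\kappa\big)$$
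*with $C$ large enough, then (13) holds with probability at least $1-2/M-Ce^{-cN}$.*

There is no condition on $B_0$. Equal-power stationary AR(1) sources with a common coefficient have $\kappa=1$, however close the coefficient is to $\pm1$. If their coefficients differ but are at most $\beta$ in modulus, one can take $\kappa=4/(1-\beta)^2$. So a single learned matrix $B$ tolerates very different correlation structures, in agreement with the experiments in [1].

Theorem 1 follows from a deterministic statement. For positive integers $\ell\le m\le N/100$, call $\Phi$ *$(m,\ell)$-regular* if:

- **(R1)** $\|\phi_j\|^2\le2$ for all $j$, and $\frac34\mu I\preceq\Phi\Phi^\top\preceq2\mu I$.
- **(R2)** For $|T|\le2N/3$, the smallest singular value of $\Phi_T$ is at least $M^{-4}$.
- **(R3)** For $|T|\le m$, the $\ell$ largest eigenvalues of $\Phi_T\Phi_T^\top$ have average at most $2$, and at most $\ell/8$ eigenvalues of $\Phi_T^\top\Phi_T$ are below $1/2$.

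For $\ell=1$, (R3) is a restricted isometry condition. For larger $\ell$ it allows each submatrix to have a few badly conditioned directions. This is the source of the factor $1/L$ in (2).

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $M\ge3N$, and let $\Phi$ be $(m,\ell)$-regular with $\ell\le L$. Let $X$ have $K$ nonzero rows, and assume*
$$m\ge C_0K,\qquad \frac{m\mu}{N\ell\ln^2\mu}\ge C_0\big(\ln^2M+\ln\chi(X)\big). \tag{14}$$
*Then, from any starting point allowed in Theorem 1, (13) holds with some $t_*\le C_0\mu\ln^2M$.*

## IV. Analysis of the Learning Procedure

Throughout this section the hypotheses of Theorem 2 hold, $C_0$ is large, and $\chi=\chi(X)$. By (14),
$$N\ge100C_0K\ge100C_0L,\qquad \mu\ge100C_0\ell.$$
We use these bounds to absorb numerical constants. By homogeneity we may assume $1/\mu\le\gamma_j^{(0)}\le2/\mu$.

The iteration is well defined. By (R2), $Y$ has rank $L$. By (R1), any $M-1$ columns of $\Phi$ span $\mathbb R^N$, so $\tau_j<1$ and every $\gamma_j$ stays positive.

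The *early stage* consists of the first $n=\lfloor m\mu/(64N)\rfloor$ iterations. By (14),
$$\frac{C_0}{65}\max\Big\{\frac{K\mu}{N},\ \ell\ln^2\mu\,(\ln^2M+\ln\chi)\Big\}\ \le\ n\ \le\ \frac\mu8. \tag{15}$$

We do not show that the cost is free of bad local minima. We show that few false columns can become active during the early stage, and that by its end the iteration has entered a region from which it must converge to $X$.

### A. Descent of the Cost Function

Let
$$F(\gamma)=\ln\det\Sigma+\frac NL\ln\det B,$$
with $B$ given by (5). Thus $F=L^{-1}\min_B\mathcal L-N$. Write $F_t=F(\gamma^{(t)})$, $\Delta_t=F_t-F_{t+1}$, and $\psi(x)=x-1-\ln x\ge0$. The first lemma is the usual EM descent inequality with its remainder terms kept.

**Lemma 1.** *At iteration $t$, let $W'=(\Sigma^+)^{-1}YA$, $H=LA^\top B^+A$, and $\mathcal E=\sum_j\gamma_j^+\|\phi_j^\top(W'-W/g_j)\|^2$. Then*
$$\Delta_t\ \ge\ \sum_j\psi(g_j)+\mathcal E+\frac NL\operatorname{Tr}\psi(H). \tag{16}$$
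*In particular, $\Delta_t\ge N/5$ whenever the $\rho_j$ sum to at least $N/2$ over some set of at most $N/100$ indexes.*

### B. The Early Stage

The next lemma limits the number of false columns that can grow. Its counting argument is in the spirit of sparsity bounds for the Lasso [18].

**Lemma 2.** *For all $t$ and $j$, $\gamma_j^{(t)}\ge\mu^{-1}e^{-4t/\mu}$. Moreover, there is a set $T\supseteq S$ with $|T|\le m$ such that, at every iteration $t\le n$:*

*(a) $\|W\|^2\le4N/L$, and $\alpha_j\le2\mu$, $s_j\le8$, $\alpha_j^+\le\alpha_j+8$ for all $j$;*

*(b) $\gamma_j\le4/\mu$ for $j\notin T$, and $R=\sum_{j\notin T}\gamma_j\phi_j\phi_j^\top$ satisfies $\frac14I\preceq R\preceq8I$.*

We fix this set $T$. Unless the cost is falling quickly, the true columns receive large scores $q_i$, and these scores change slowly.

**Lemma 3.** *At every iteration $t<n$,*
$$\sum_{i\in S}q_i\ \ge\ \frac N{50}-\Delta_t, \tag{17}$$
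$$\sum_{i\in S}\Big(\sqrt{q_i^+}-\sqrt{q_i}\Big)^2\ \le\ 338\,\ell\,\Delta_t. \tag{18}$$

Inequality (17) is where learning $B$ is essential. By (8), each temporal direction carries exactly a fraction $1/L$ of $\sum_j\rho_j$. The few badly conditioned directions allowed by (R3) therefore cannot account for most of this sum.

A large score decreases $\alpha_i$, and $\alpha_i$ must stay positive. So (17) cannot hold for long without a substantial fall in the cost.

**Lemma 4.** *With $t_1=\lfloor n/2\rfloor$,*
$$F_0-F_{t_1}\ \ge\ 10^{-7}\,\frac{nN}{\ell\ln^2\mu}.$$

### C. From a Low Cost to Large Hyperparameters

At any iteration, let $Q$ index the $\lceil N/2\rceil$ largest hyperparameters outside $S$. Let $\gamma_*$ be the smallest of these, and put $\omega=M^9\gamma_*$. The number $\omega$ controls how much of the signal can be assigned to false columns.

**Lemma 5.** *At every iteration:*

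*(a) if $x$ is supported on $S\cup Q$, and $y,\hat x$ are as in (10), then $\|\hat x-x\|^2\le\omega\,y^\top\Sigma^{-1}y$;*

*(b) $1-\tau_j\le\omega/\gamma_j$ for $j\in S\cup Q$;*

*(c) $\gamma_j^+\le M^{10}\gamma_*$ for $j\notin S$;*

*(d) $\sum_{j\notin S}\rho_j\le\frac NL\sum_{i\in S}(1-\tau_i)$.*

We measure the progress of the cost by
$$\Theta_t=\frac1{8\mu\chi^4}\exp\Big(\frac{F_0-F_t}N-\frac{4t}\mu\Big). \tag{19}$$

**Lemma 6.** *If $\Theta_t\ge24\,\omega$ at iteration $t$, then every $i\in S$ satisfies*
$$q_i\ge\frac N{2L}\,s_i\qquad\text{or}\qquad\gamma_i^+\ge\Theta_t.$$
*In either case $\gamma_i^+\ge\min(\gamma_i,\Theta_t)$.*

The proof is a quantitative form of the subspace augmentation argument of [10], [11]. It shows that, once the cost is low, rule (6) carries out a MUSIC test on the sources that have not yet been found.

Set $\Theta=24M^{20}e^{100\ln^2M}$. For large $C_0$, Lemma 4, (15) and the monotonicity of $F_t$ give $\Theta_t\ge\Theta$ for $t_1\le t\le n$. In this range Lemma 2(b) gives $\gamma_*\le4/\mu\le1$, because $|T|<N/2$. Hence
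$$\Theta_t\ \ge\ \Theta\ \ge\ 24\,\omega^{(t)}\qquad(t_1\le t\le n). \tag{20}$$

**Lemma 7.** *At most $L/4$ indexes $i\in S$ have $\gamma_i^{(n)}<\Theta$.*

### D. The Final Stage

A few sources may still be missing after the early stage, because their columns can lie very close to the span of the active ones. Lemma 6 keeps their hyperparameters from decreasing. It remains to show that the false hyperparameters decay. Define
$$\vartheta=\frac1{100\ln M},\qquad D=\Big(\sum_{j\notin S}\gamma_j^\vartheta\Big)^{1/\vartheta}\ \ge\ \max_{j\notin S}\gamma_j .$$

**Lemma 8.** *If $\sum_{j\notin S}\rho_j\le N/3$, then $D^+\le e^{-1/(20\mu)}D$.*

Lemmas 5 and 7 imply the hypothesis of Lemma 8 at iteration $n$. The proof of Theorem 2 shows that it then holds at every later iteration.

## V. Discussions

### A. The Role of the Matrix $B$

Suppose Theorem 1 were also true with $B$ held at the identity. Apply it to $X\operatorname{diag}(1,\epsilon,\dots,\epsilon)$, which has the same $\chi$ as $X$, and let $\epsilon\to0$. The MSBL iterates are continuous in $Y$. With $L\approx\ln\mu$, the first column of $X$ would then be recovered in polynomial time from a single measurement vector of length $O(K)$.

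No such algorithm is known for general real amplitudes. For noisy sparse regression there is low-degree evidence that efficient methods need order $K\ln(M/K)$ measurements [20]. This suggests that learning $B$ is necessary for (2), although it does not prove that MSBL fails. The argument does not apply to (4)–(6), which use $B^{-1}$ and are undefined at rank-deficient data.

### B. The Condition on $M/N$

Condition (12) makes the early stage long enough for the cost to fall by the required amount. If it fails, one can append independent Gaussian columns to $\Phi$. This changes neither $Y$ nor $\chi$. Given a bound $\bar\chi$, it suffices to enlarge the dictionary until it has $C'N\ln^3(N\bar\chi)$ columns. Theorem 1 then covers all $K$-row-sparse $X$ with $\chi(X)\le\bar\chi$, for any $M\ge3N$, provided
$$N\ge CK\Big(1+\frac{\ln(M/N)+\ln\ln(N\bar\chi)}L\Big).$$

### C. Other Learning Rules and Noise

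In [1] the sum in (5) is finally normalized by its Frobenius norm instead of by $N$. The two rules agree if $\gamma$ is rescaled before each iteration so that this norm equals $N$. Without the rescaling they give different trajectories, and our proof does not apply. It also does not apply to T-SBL, which changes $B$ gradually, or to noisy data.

Our constants are large, so the theorems describe scaling and do not predict performance at the dimensions simulated in [1]. We do not claim that (2) is necessary for noiseless data, since exhaustive search succeeds with $N=2K$.

## VI. Conclusions

We proved that noiseless T-MSBL, with the fixed-point covariance rule and equal initial hyperparameters, converges to the true sources from $O(K(1+L^{-1}\ln(M/N)))$ Gaussian measurements. The guarantee is uniform over sources in general position that satisfy (12). A temporal correlation shared by the sources affects neither the guarantee nor the iteration count. For Gaussian sources, differences between their covariances enter only through a logarithm in the condition on $M/N$.

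## Appendix

### A. Proof of Lemma 1

We have $W'^\top\Sigma^+W'=\frac NLH$ and $\Sigma W=\Sigma^+W'$. Expanding the square in $\mathcal E$ therefore gives
$$\mathcal E=\sum_j\frac{\rho_j}{g_j}-\frac NL\operatorname{Tr}H.$$
Also $\ln\det B^+-\ln\det B=\ln\det H=\operatorname{Tr}H-L-\operatorname{Tr}\psi(H)$. Thus
$$\frac NL\ln\frac{\det B^+}{\det B}=\sum_j\frac{\rho_j}{g_j}-N-\mathcal E-\frac NL\operatorname{Tr}\psi(H).$$

Let the columns of $Z$ be a basis of $\ker\Phi$. By Jacobi's identity for complementary minors, $\ln\det\Sigma+\sum_j\ln\alpha_j$ differs from $\ln\det(Z^\top\Gamma^{-1}Z)$ by a constant. It is therefore concave in $\alpha$. Its partial derivatives are $\gamma_j(1-\tau_j)$, so
$$\ln\frac{\det\Sigma^+}{\det\Sigma}\le\sum_j\ln g_j+\sum_j(1-\tau_j)\Big(\frac1{g_j}-1\Big).$$

Add the last two displays and use (8) and (9). The result is
$$-\Delta_t\le\sum_j\ln g_j-\mathcal E-\frac NL\operatorname{Tr}\psi(H).$$
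Since $\sum_j(g_j-1)=0$, this is (16).

Finally, $\psi(g_j)\ge g_j/2-\ln2\ge\rho_j/2-1$. Summing over the set in the statement gives $\Delta_t\ge N/4-N/100\ge N/5$. ∎

### B. Proof of Lemma 2

By (R1) and (R3), every set $U$ with $|U|\le m$ satisfies
$$\sum_{j\notin U}\phi_j\phi_j^\top\succeq\Big(\frac34\mu-2\ell\Big)I\succeq\frac\mu2I. \tag{21}$$
Let $\bar\alpha=\max_j\alpha_j$. By (9), the Sherman–Morrison formula and (21),
$$\alpha_j^+\le\frac{\alpha_j}{1-\tau_j}=\alpha_j+\phi_j^\top(\Sigma-\gamma_j\phi_j\phi_j^\top)^{-1}\phi_j\le\alpha_j+\frac{4\bar\alpha}\mu.$$
Hence $\bar\alpha^{(t)}\le\mu e^{4t/\mu}$ for all $t$. For $t\le n\le\mu/8$ this gives $\bar\alpha\le2\mu$ and $\Sigma\succeq I/4$. Part (a) follows, using (8).

For (b), let
$$J=\Big\{j:\ \sum_{t<n}q_j^{(t)}>\mu/4\Big\}.$$
Take any $U\subseteq J$ with $|U|\le m$. Since $\ell\le L$, the $L$ largest eigenvalues of $\Phi_U\Phi_U^\top$ sum to at most $2L$. The matrix $W$ has rank $L$, so
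$$\sum_{j\in U}q_j\le2L\|W\|^2\le8N.$$
Summing over $t<n$ gives $|U|\le32Nn/\mu\le m/2$. Therefore $|J|\le m/2$, and $T=S\cup J$ has at most $m$ elements.

By (9), $\alpha_j^+\ge\alpha_j/(1+\rho_j)\ge\alpha_j-q_j$. For $j\notin T$ and $t\le n$ it follows that $\alpha_j\ge\mu/2-\mu/4$. Thus $1/(2\mu)\le\gamma_j\le4/\mu$. The bounds on $R$ follow from (21) and (R1). ∎

### C. Proof of Lemma 3

*Proof of (17).* If $\sum_{j\in T}\rho_j\ge N/2$, then $\Delta_t\ge N/5$ and there is nothing to prove. So assume
$$\operatorname{Tr}(W^\top RW)=\sum_{j\notin T}\rho_j>N/2.$$
Put $E=(\widehat X-X)_TA$. Since $\Phi\widehat X=\Phi_TX_T$, we have $\Phi_TE=-RW$.

Let $\mathcal B$ be the span of the eigenvectors of $\Phi_T^\top\Phi_T$ with eigenvalue below $1/2$. Let $\Pi$ be the orthogonal projector of $\mathbb R^L$ onto $\{v:Ev\perp\mathcal B\}$. By (R3), $I-\Pi$ has rank at most $L/8$. Since $W^\top RW\preceq\frac NLI$,
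$$z:=\operatorname{Tr}(\Pi W^\top RW)\ge\frac N2-\frac N8=\frac{3N}8.$$
The columns of $E\Pi$ are orthogonal to $\mathcal B$, so
$$\|E\Pi\|_F^2\le2\|RW\Pi\|_F^2\le16z.$$
On the other hand,
$$z=-\sum_{j\in T}\big\langle\phi_j^\top W\Pi,\ E_{j\cdot}\Pi\big\rangle.$$
For $j\in T\setminus S$ we have $E_{j\cdot}=\gamma_j\phi_j^\top W$, so the corresponding inner products are nonnegative. Dropping them and applying the Cauchy–Schwarz inequality gives $z\le(\sum_{i\in S}q_i)^{1/2}\cdot4\sqrt z$. Hence $\sum_{i\in S}q_i\ge z/16\ge N/50$.

*Proof of (18).* We may take $A^+=AH^{-1/2}$, so that $W'=W^+H^{1/2}$. Since $(1-\sqrt x)^2\le\psi(x)$, Lemma 2(a) and (16) give
$$\|W^+-W'\|_F^2\le\frac{4N}L\operatorname{Tr}\psi(H)\le4\Delta_t.$$
For $j\notin T$, Lemma 2 gives $g_j\le8$. Therefore
$$\gamma_j^+\Big(\frac1{g_j}-1\Big)^2q_j=\frac{\rho_j}{g_j}(g_j-1)^2\le(g_j-1)^2\le15\,\psi(g_j).$$
Using $R^+\succeq I/4$, we obtain
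$$\tfrac14\|W'-W\|_F^2\le\sum_{j\notin T}\gamma_j^+\|\phi_j^\top(W'-W)\|^2\le2\mathcal E+30\sum_j\psi(g_j)\le30\Delta_t.$$
Hence $\|W^+-W\|_F\le13\sqrt{\Delta_t}$. The left side of (18) is at most $\|\Phi_S\|^2\|W^+-W\|_F^2$, and $\|\Phi_S\|^2\le2\ell$. ∎

### D. Proof of Lemma 4

Let $r=\lceil\log_4(2\mu)\rceil\le2\ln\mu$ and $n_1=\lceil n/4\rceil$. By (15), $n_1+r\le t_1$. Fix $i\in S$, omit it from the notation, and write
$$d^{(t)}=\big(\alpha^{(t)}-\alpha^{(t+1)}\big)_+,\qquad v^{(t)}=\Big(\sqrt{q^{(t+1)}}-\sqrt{q^{(t)}}\Big)^2.$$
We claim that, for $t<n_1$,
$$q^{(t)}\le8+5d^{(t)}+6\psi(g^{(t+r)})+2r\sum_{k=t}^{t+r-1}v^{(k)}. \tag{22}$$

Suppose first that $\rho^{(t)}<4$. Then $g^{(t)}<5$. The identity $\alpha-\alpha^+=(q-s)/g$ and the bound $s\le8$ give $q^{(t)}\le8+5d^{(t)}$.

Suppose next that $\rho^{(t)}\ge4$. Let $t'$ be the first iteration in $(t,t+r]$ at which $\rho<4$, and let $t'=t+r$ if there is none. Each step from $t$ to $t'$ divides $\alpha$ by at least $4$. There are two cases.

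- If $\rho^{(t')}<4$, then $q^{(t')}\le4\alpha^{(t')}\le4\alpha^{(t+1)}\le\frac43d^{(t)}$.
- Otherwise $t'=t+r$ and $\alpha^{(t')}\le2\mu\,4^{-r}\le1$. Then $q^{(t')}\le\rho^{(t')}\le g^{(t')}\le3\psi(g^{(t')})$, because $g^{(t')}\ge4$.

In both cases (22) follows from
$$q^{(t)}\le2q^{(t')}+2r\sum_{k=t}^{t'-1}v^{(k)}.$$

By Lemma 2(a), $\sum_{t<n}d^{(t)}\le\alpha^{(0)}+8n\le2\mu$. Sum (22) over $t<n_1$ and $i\in S$, and apply (16) and (18):
$$\sum_{t<n_1}\sum_{i\in S}q_i^{(t)}\le11K\mu+(6+676\,\ell r^2)(F_0-F_{t_1}).$$
Together with (17), this gives
$$\frac{nN}{200}\le11K\mu+683\,\ell r^2(F_0-F_{t_1}).$$
By (15), $11K\mu\le nN/400$. The lemma follows from $r\le2\ln\mu$. ∎

### E. Proof of Lemma 5

Put $U=S\cup Q$, so that $|U|\le2N/3$. Let $R_U=\sum_{j\notin U}\gamma_j\phi_j\phi_j^\top$. By (R1), $R_U\preceq2\mu\gamma_*I$.

(a) Let
$$\xi=y^\top\Sigma^{-1}R_U\Sigma^{-1}y=\sum_{j\notin U}\hat x_j^2/\gamma_j.$$
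Then $\sum_{j\notin U}\hat x_j^2\le\gamma_*\xi$. Also $\Phi_U(\hat x-x)_U=-R_U\Sigma^{-1}y$, so (R2) gives $\|(\hat x-x)_U\|^2\le2\mu M^8\gamma_*\xi$. Hence
$$\|\hat x-x\|^2\le\omega\,\xi\le\omega\,y^\top\Sigma^{-1}y.$$

(b) Take $x$ to be the $j$-th coordinate vector. Then $\hat x_j=\tau_j$. Since $R_U\preceq\Sigma-\gamma_j\phi_j\phi_j^\top$, we have $\xi\le s_j(1-\tau_j)$. Thus $(1-\tau_j)^2\le\omega s_j(1-\tau_j)$, and (b) follows from $s_j\le1/\gamma_j$.

(c) Applying (a) to the columns of $XA$ and using (8) gives $\|(\widehat X-X)A\|_F^2\le\omega N$. For $j\in Q$, part (b) then gives
$$\gamma_j^+=\gamma_j(1-\tau_j)+\|\widehat X_{j\cdot}A\|^2\le(N+1)\omega\le M^{10}\gamma_*.$$
For $j\notin U$, (9) gives $\gamma_j^+\le(N+1)\gamma_*$.

(d) Let $P_Y$ and $P_S$ be the orthogonal projectors onto the ranges of $\Sigma^{-1/2}Y$ and $\Sigma^{-1/2}\Phi_S$. By (8),
$$q_j=\frac NL\big\|P_Y\Sigma^{-1/2}\phi_j\big\|^2. \tag{23}$$
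The numbers $\gamma_j\|P_S\Sigma^{-1/2}\phi_j\|^2$ sum to $\operatorname{Tr}P_S=K$, and they equal $\tau_j$ for $j\in S$. Since $P_Y\preceq P_S$, (d) follows. ∎

### F. Proof of Lemma 6

By Lemma 2, $\Sigma^{(t)}\succeq\frac12e^{-4t/\mu}\Sigma^{(0)}$. The definitions of $F$ and $\Theta_t$ then give
$$\Big(\frac{\det B^{(t)}}{\det B^{(0)}}\Big)^{1/L}\le2\exp\Big(\frac{4t}\mu-\frac{F_0-F_t}N\Big)=\frac1{4\mu\chi^4\Theta_t}.$$
So there is $u\ne0$ for which $u^\top B^{(t)}u/u^\top B^{(0)}u$ is at most the right side. Scale $u$ so that $x=Xu$ has unit norm, and let $y=\Phi x$. By (5) and (10), $Nu^\top B^{(0)}u\le\mu$. Therefore, at iteration $t$,
$$\sum_j\frac{\hat x_j^2}{\gamma_j}=y^\top\Sigma^{-1}y\le\frac1{4\chi^4\Theta_t}.$$
Lemma 5(a) gives $\|\hat x-x\|\le1/(2\chi)$.

By (11), all but at most $L-1$ indexes $k\in S$ have $|x_k|\ge1/\chi$. For these indexes $|\hat x_k|\ge1/(2\chi)$, and hence $\gamma_k\ge\chi^2\Theta_t$.

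Now fix $i\in S$. Choose $I\subseteq S$ of size $L$ that contains $i$ and all the exceptional indexes. Choose $w$ so that $Xw$ equals $1$ at $i$ and vanishes on $I\setminus\{i\}$. By (11), $\|Xw\|\le\chi$. Thus $Yw=\phi_i+h$, where $h$ is a combination of the columns in $S\setminus I$ with coefficient norm at most $\chi$. By (10),
$$h^\top\Sigma^{-1}h\le1/\Theta_t.$$

Suppose $s_i\ge2/\Theta_t$. The squared distance from $\Sigma^{-1/2}\phi_i$ to the range of $\Sigma^{-1/2}Y$ is at most $1/\Theta_t$. So (23) gives
$$q_i\ge\frac NL\Big(s_i-\frac1{\Theta_t}\Big)\ge\frac N{2L}s_i.$$

Suppose instead $s_i<2/\Theta_t$. Then
$$Nw^\top Bw=(Yw)^\top\Sigma^{-1}Yw\le(1+\sqrt2)^2/\Theta_t\le6/\Theta_t.$$
Lemma 5(a) gives $|\widehat X_{i\cdot}w-1|^2\le6\omega/\Theta_t\le1/4$. By (6) and the Cauchy–Schwarz inequality,
$$\gamma_i^+\ge\frac{(\widehat X_{i\cdot}w)^2}{L\,w^\top Bw}\ge\frac N{24L}\Theta_t\ge\Theta_t.$$

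In the first case $q_i\ge s_i$, so $g_i\ge1$. This proves the last assertion. ∎

### G. Proof of Lemma 7

Let $V=\{i\in S:\gamma_i^{(n)}<\Theta\}$, and suppose $|V|>L/4$. By (20) and Lemma 6, a hyperparameter in $S$ that reaches $\Theta$ during $[t_1,n]$ stays at least $\Theta$ until iteration $n$. So, for $i\in V$ and $t_1\le t<n$, we must have $q_i\ge\frac N{2L}s_i$. In particular, $\alpha_i$ is nonincreasing on $[t_1,n]$ and stays in $(1/\Theta,2\mu]$.

Fix one of these iterations. Put $\Psi=\Phi_T(I+\Gamma_T)^{1/2}$ and $G=\Psi^\top\Psi$, where $\Gamma_T$ is the diagonal block of $\Gamma$ on $T$. By Lemma 2(b), $\Sigma\preceq8I+\Psi\Psi^\top$. Hence
$$(1+\gamma_i)s_i\ge\big[G(8I+G)^{-1}\big]_{ii}\qquad(i\in T).$$
Since $\Psi\Psi^\top\succeq\Phi_T\Phi_T^\top$, (R3) shows that $G$ has at most $L/8$ eigenvalues below $1/2$. Therefore $G(8I+G)^{-1}\succeq\frac1{17}(I-\Pi)$ for an orthogonal projector $\Pi$ of rank at most $L/8$.

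At most $L/6<\frac23|V|$ indexes have $\Pi_{ii}>3/4$. So at least one third of the indexes in $V$ satisfy
$$(1+\gamma_i)s_i\ge1/68. \tag{24}$$

By averaging, some $i\in V$ satisfies (24) in at least $(n-t_1)/3\ge n/6$ of these iterations. In each of them,
$$g_i\ge1+\frac N{4L}\gamma_is_i\ge1+\frac b{1+\alpha_i},\qquad b=\frac N{272L}\ge2.$$
If $1+\alpha_i\le b$, the step at least halves $\alpha_i$. Otherwise $\alpha_i\ge1$, and the step decreases $\alpha_i$ by at least $\alpha_ib/(1+\alpha_i+b)\ge b/4$. Counting the two kinds of step gives
$$\frac n6\le\log_2(2\mu\Theta)+\frac{8\mu}b=O\Big(\ln^2M+\frac{L\mu}N\Big).$$
Since $L\le K$, this contradicts (15) for large $C_0$. ∎

### H. Proof of Lemma 8

Let $U=\{j:\gamma_j\ge M^{-10}\gamma_*\}$ and $\Sigma_U=\sum_{j\in U}\gamma_j\phi_j\phi_j^\top$. By (R1),
$$\Sigma\preceq\Sigma_U+M^{-9}\gamma_*I.$$
Since $\Sigma_U\succeq\gamma_*\Phi_Q\Phi_Q^\top$, (R2) shows that $\Sigma_U$ has at least $|Q|$ eigenvalues no smaller than $M^{-8}\gamma_*$. Hence
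$$\sum_{j\in U\setminus S}\tau_j\ge\operatorname{Tr}(\Sigma^{-1}\Sigma_U)-K\ge\frac{|Q|}{1+1/M}-K\ge0.48N.$$

Write $P=D^\vartheta$ and $\tilde\gamma_j=\min(\gamma_j,M^{10}\gamma_*)$. By Lemma 5(c), $g_j<1$ for every $j\notin S$ with $\tilde\gamma_j<\gamma_j$. Use this, the inequality $g^\vartheta\le1+\vartheta(g-1)$, and $M^{10\vartheta}=e^{0.1}$:
$$P^+-P\le\vartheta\sum_{j\notin S}\tilde\gamma_j^\vartheta(\rho_j-\tau_j)\le\vartheta N\gamma_*^\vartheta\Big(\frac{e^{0.1}}3-0.48\,e^{-0.1}\Big)\le-0.065\,\vartheta N\gamma_*^\vartheta.$$

Lemma 5(c) also gives $P^+\le e^{0.1}M\gamma_*^\vartheta$. Therefore
$$P^+\Big(1+\frac\vartheta{18\mu}\Big)\le P,$$
and so $P^+\le e^{-\vartheta/(20\mu)}P$. ∎

### I. Proof of Theorem 2

Let $S_0=\{i\in S:\gamma_i^{(n)}\ge\Theta\}$. By Lemma 7, $|S\setminus S_0|\le L/4$. We prove by induction that, for all $t\ge n$:

1. $\gamma_i^{(t)}\ge\Theta$ for $i\in S_0$;
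2. $\omega^{(t)}\le M^9D^{(t)}\le\dfrac\Theta{24M}\,e^{-(t-n)/(20\mu)}$;
3. $\Theta_t\ge\Theta\,e^{(t-n)/6}$.

At $t=n$, the first statement holds by definition and the third is (20). Lemma 5(c) at iteration $n-1$ gives $\gamma_j^{(n)}\le M^{10}$ for $j\notin S$. Thus $D^{(n)}\le M^{10}e^{100\ln^2M}$, which gives the second statement.

Assume the three statements at iteration $t$. By Lemma 5(b) and (d),
$$\sum_{j\notin S}\rho_j\le\frac NL\Big(\frac L4+\frac K{24M}\Big)\le\frac N3.$$
Lemma 8 gives the second statement at $t+1$. Next, $\sum_{i\in S}\rho_i\ge2N/3$, so Lemma 1 gives $\Delta_t\ge N/5$. Hence
$$\Theta_{t+1}\ge e^{1/5-4/\mu}\Theta_t\ge e^{1/6}\Theta_t,$$
which is the third statement. Finally, $\Theta_t\ge24\omega^{(t)}$, so Lemma 6 gives the first statement. This completes the induction.

Lemma 6 therefore applies at every $t\ge n$. It gives
$$\gamma_i^{(t)}\ge\min(\gamma_i^{(n)},\Theta)\ge\frac1{2\mu}\qquad(i\in S).$$
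Set
$$t_*=n+\lceil20\mu\ln(4\mu\Theta)\rceil\le C_0\mu\ln^2M.$$
For $t\ge t_*$, the second statement gives $\omega^{(t)}\le M^9D^{(t)}\le1/(4\mu)$. This proves the first inequality in (13).

It also gives $\tau_i\ge1/2$ on $S$, by Lemma 5(b). In the first alternative of Lemma 6 we now have $g_i\ge\rho_i\ge N/(4L)\ge e^{1/6}$. Thus $\gamma_i^+\ge\min(e^{1/6}\gamma_i,\Theta_t)$. Induction and the third statement yield
$$\gamma_i^{(t)}\ge\frac1{2\mu}\,e^{(t-t_*)/6}\qquad(i\in S,\ t\ge t_*).$$
By Lemma 5(a) and (10),
$$\|(\widehat X^{(t)}-X)u\|^2\le\frac{\omega^{(t)}}{\min_{i\in S}\gamma_i^{(t)}}\,\|Xu\|^2\le e^{-(t-t_*)/6}\|Xu\|^2.\qquad∎$$

### J. Proof of Theorem 1

We use two standard facts [19].

- The expected extreme singular values of an $a\times b$ standard Gaussian matrix, with $a\ge b$, lie between $\sqrt a-\sqrt b$ and $\sqrt a+\sqrt b$.
- A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$.

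We may assume that (12) holds for some $X$, so that $\mu\ge C$. Put
$$p=\lceil\ln\mu\rceil,\qquad\ell=\min(L,p),\qquad m=\lfloor c_0N\ell/p\rfloor.$$
Here $c_0\le1/100$ is an absolute constant with $c_0(2+\ln(2e/c_0))\le1/3200$.

By (2), $N\ell/p\ge CK/2$. For large $C$ it follows that $m\ge c_0N\ell/(2p)\ge C_0K$ and $m/(N\ell)\ge c_0/(4\ln\mu)$. Thus (12) implies (14). Moreover,
$$\ln\binom Mm\le m\ln\frac{eM}m\le\frac{c_0N\ell}p\ln\frac{2e\mu p}{c_0}\le\frac{N\ell}{3200}. \tag{25}$$
By Theorem 2, it remains to show that $\Phi$ is $(m,\ell)$-regular with the stated probability.

*(R1).* With probability at least $1-2e^{-N/2}$, all singular values of $\Phi$ lie in $[\sqrt\mu-2,\sqrt\mu+2]$. This suffices for large $\mu$. Each column has $\|\phi_j\|^2>2$ with probability at most $e^{-N/12}$. Since $L\le K$, (2) implies $\ln M\le N/24$ for large $C$, so a union bound applies.

*(R2).* It suffices to consider sets of size $k=\lfloor2N/3\rfloor$. The distance from one column of $\sqrt N\,\Phi_T$ to the span of the others is the norm of a standard Gaussian vector of dimension at least $N/3$. It is below $M^{-3}$ with probability at most $M^{-N}$. There are at most $M^k$ choices of the set and the column. So, except with probability $M^{-N/3}$, all these distances are at least $M^{-3}$. The smallest singular value of every such $\Phi_T$ is then at least $M^{-3}/\sqrt{kN}\ge M^{-4}$.

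*(R3).* By interlacing, it suffices to consider $|T|=m$. Let $f_k^+$ and $f_k^-$ be the maximum and minimum of $\|\Phi_TU\|_F/\sqrt k$ over $m\times k$ matrices $U$ with orthonormal columns. Their squares are the averages of the $k$ largest and the $k$ smallest eigenvalues of $\Phi_T^\top\Phi_T$.

Both are $(kN)^{-1/2}$-Lipschitz functions of $\sqrt N\,\Phi_T$. They lie between the extreme singular values of $\Phi_T$, so their means lie in $[0.9,1.1]$. Take $k=\lfloor\ell/8\rfloor+1$. Except with probability $2e^{-N\ell/1600}$,
$$f_\ell^+\le1.2\qquad\text{and}\qquad f_k^-\ge0.8.$$
The first inequality gives the upper bound in (R3). The second shows that at most $k-1\le\ell/8$ eigenvalues are below $1/2$. A union bound with (25) completes the proof. ∎

### K. Proof of Corollary 1

By the invariance of $\chi$, we may assume $B_0=I$. Let $\epsilon=K^{-L}/M$. Consider a set $J\subseteq S$ of size $L$ and an index $i\in J$. Given the other rows in $J$, the distance from $X_{i\cdot}$ to their span is the modulus of a centered Gaussian variable of variance at least one. It is below $\epsilon$ with probability at most $\epsilon$.

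There are at most $K^L$ pairs $(J,i)$. So, with probability at least $1-1/M$, every column of every $X_J^{-1}$ has norm at most $1/\epsilon$. This gives $\|u\|\le L\|X_Ju\|_\infty/\epsilon$ for all $u$.

By Markov's inequality, $\|X\|_F^2\le\kappa KLM$ with probability at least $1-1/M$. On both events,
$$\chi(X)\le\sqrt\kappa\,K^LM^4.$$
Hence (12) holds, and Theorem 1 applies. ∎
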